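# Stabilizing Every Queue of a Poisson Aloha Network with Receiver Diversity: A Sharp Log-Log Law for Static Control and a Constant Rate with Two Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a large Aloha network with random fixed locations, some transmitters lie in crowded or poorly covered areas. Existing analyses therefore stabilize only a fraction of the queues. This paper determines how large a common input rate can be when *every* queue must be stable. We consider an uplink with Bernoulli arrivals, in which transmitters and capture receivers form independent Poisson processes of densities $\xi_T$ and $\xi_R$ in a square of side $L$. The path-loss exponent exceeds 2, Rayleigh fading is independent across links and slots, and the capture threshold is $\theta$. The control may depend on the whole topology, and there is no peak-power constraint.

With dedicated receivers, the maximum input rate is $\Theta(1/\ln L)$. If a packet may be captured by any receiver, and transmission probabilities and powers are constant in time, the maximum input rate is asymptotic in probability to $2\ln(1+\xi_R/\xi_T)/(\ln(1+\theta)\log_2\ln L)$, and is zero in the infinite network. If each transmitter can also be assigned to either the even or the odd slots, the decay disappears. All queues of the infinite network can then be stabilized at a rate of order $\min(1,\xi_R/\xi_T)$, with one common transmission probability, finite mean power, and every mean queue length at most one. Neither interference cancellation nor signal combining is used.

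## I. Introduction

Aloha [1] lets many devices share a channel without being scheduled packet by packet, which makes it attractive for wide-area machine-type networks. Such devices rarely move. A device with many neighbors, or with no receiver nearby, thus keeps its disadvantage forever, and its queue may grow without bound even when the average load is light.

Yang and Dai [2] studied this problem for finitely many transmitters and capture receivers. From fixed-point equations for the success probabilities of Head-of-Line (HOL) packets, they computed transmission probabilities intended to stabilize all the queues of a given topology. They attributed the failure of full stability in earlier studies of Poisson networks to the use of one fixed transmission probability.

The input rate that can be supported in this way depends on the topology, however, and a larger network contains worse local configurations. It remains to be decided whether any control stabilizes all the queues at a rate that does not vanish as the network grows. We answer this question for the Poisson uplink, after reviewing two related lines of work.

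### A. Stability and Throughput of Large Random Networks

For highly mobile Poisson networks, all transmitters see statistically identical channels, and a positive input rate can be stabilized [3]. For static networks, the analysis has turned to $\varepsilon$-stability, which allows a fraction $\varepsilon$ of the queues to be unstable [4], [5]. Location-dependent transmission probabilities were optimized for proportional fairness in [6]. Recent guarantees covering every link [7], [8] assume spatial regulation of the nodes, which Poisson processes do not satisfy.

The same obstacle appears in capacity scaling with infrastructure. With $n$ random nodes and order $n$ base stations, a throughput of order $1/\ln n$ for all nodes was obtained in [9], [10]. Power control gives a constant throughput to any fixed fraction of the nodes smaller than one [11].

### B. Receiver Diversity and Power Control

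In the model of [2], a packet counts only if its own receiver captures it. In networks such as LoRaWAN, any gateway may deliver it. The gain of such receiver diversity has been analyzed in terms of throughput and decoding probability [12]–[14].

The closest positive results that we know concern a stronger form of cooperation. For spread-spectrum networks whose base stations combine their received signals, Hanly [15] obtained a feasibility condition for power control that does not depend on the user locations. Bordenave [16] extended it to ergodic point processes. Our receivers each decode alone and treat all interference as noise.

### C. Our Contributions

We characterize the maximum common input rate in three settings.

| Reception and control | Side length $L\to\infty$ | Infinite network |
|---|---|---|
| Dedicated receivers, static control | $\Theta(1/\ln L)$ | zero |
| Receiver diversity, static control | $\sim\dfrac{2\ln(1+\xi_R/\xi_T)}{\ln(1+\theta)\,\log_2\ln L}$ | zero |
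| Receiver diversity, even/odd slots | $\Theta(\min(1,\xi_R/\xi_T))$ | positive |

The first row is a baseline in the spirit of [9], [10]. The other two are the main results. In every row, the achievability proof uses one transmission probability for the whole network. All results concern the actual interacting queues, without a decoupling approximation.

Several ideas in the proofs come from elsewhere. Our power recursion, and the bound on the interference that it feeds back, adapt Kesselheim's construction for single links [17] to clusters that are heard by many receivers. Separating defects at scales that grow with their size is the method of islands, which goes back to Gács; see [18]. The use of a cluster of intermediate size follows Aizenman and Lebowitz [19]. The growth process behind our even/odd assignment is inspired by the budgeted growth of Goemans and Williamson [20].

Section II gives the model, and Section III bounds the success probabilities of HOL packets. Static control is treated in Section IV and two-phase control in Section V. Section VI concludes, and the proofs are in the appendices.

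Throughout, "w.h.p." means with probability tending to one over the topology as $L\to\infty$, with all other parameters fixed. The Euclidean norm is $\|\cdot\|$, and

$$h=\ln(1+\xi_R/\xi_T).$$

## II. System Model

Transmitters and receivers form independent Poisson point processes of densities $\xi_T,\xi_R>0$ in $[0,L]^2$. We write $L=\infty$ for the whole plane. The topology is drawn once, and probabilities concerning queues and transmissions are conditional on it.

If Transmitter $x$ uses power $P_x\in(0,\infty)$, its mean received power at Receiver $z$ is $S_{x,z}=P_x\|x-z\|^{-\alpha}$, where $\alpha>2$. The received power in a slot is $H_{x,z}S_{x,z}$. The gains $H_{x,z}$ are exponential with mean one, and are independent across transmitters, receivers and slots. When the set of active transmitters is $\mathcal A$, Receiver $z$ *captures* $x\in\mathcal A$ if

$$\frac{H_{x,z}S_{x,z}}{\sigma^2+\sum_{x'\in\mathcal A\setminus\{x\}}H_{x',z}S_{x',z}}\ge\theta,\tag{1}$$

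where $\sigma^2>0$ and $\theta>0$.

With *dedicated receivers*, a packet is delivered if it is captured by a receiver designated in advance. With *receiver diversity*, it is delivered if at least one receiver captures it. Acknowledgments are immediate and error-free.

### A. Network Stability

The queues start empty and evolve as $Q_x(t+1)=Q_x(t)-D_x(t)+A_x(t)$. Here $D_x(t)$ indicates a delivery, and the arrivals $A_x(t)$ are independent Bernoulli variables of mean $\lambda$. A queue is *stable* if

$$\lim_{b\to\infty}\sup_t\Pr\{Q_x(t)>b\}=0,$$

and the network is stable if all its queues are. Since $Q_x(t)\le t$, stability gives $\mathbb EQ_x(t)/t\to0$, and hence

$$\lim_{T\to\infty}\frac1T\sum_{t<T}\Pr\{D_x(t)=1\}=\lambda.\tag{2}$$

### B. Transmission Control

A *static control* assigns to each transmitter a probability $q_x$ and a power $P_x$, and also a receiver in the dedicated case. In each slot, a transmitter with a nonempty queue tosses an independent coin and sends its HOL packet with probability $q_x$. A *two-phase control* also assigns a parity to each transmitter, which then remains silent in slots of the other parity. All assignments may depend on the topology and on $\lambda$, and they never change.

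Under both controls, longer queues can only create more interference. Thus $Q_x(t)$ increases stochastically in $t$, along each parity in the two-phase case. Stability is therefore equivalent to the existence of a limiting distribution, as required in [2].

### C. Maximum Input Rate

For a given topology, we consider the supremum of the input rates that can be stabilized. It is denoted by

- $\lambda_D^*(L)$ for dedicated receivers and static control;
- $\lambda_1^*(L)$ for receiver diversity and static control;
- $\lambda_2^*(L)$ for receiver diversity and two-phase control.

## III. Probabilities of Successful Transmission of HOL Packets

Given $\mathcal A$, the probability that Receiver $z$ captures $x$ is

$$\exp\Big(-\frac{\theta\sigma^2}{S_{x,z}}\Big)\prod_{x'\in\mathcal A\setminus\{x\}}\Big(1+\theta\frac{S_{x',z}}{S_{x,z}}\Big)^{-1},\tag{3}$$

and these events are independent across receivers. A packet competing with $m$ equally strong packets therefore needs about $(1+\theta)^m$ receivers. A crowded group of transmitters can reach that many by raising its power, but its neighbors must then raise theirs. This section describes the crowded groups and gives conditions under which the power increases remain under control.

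### A. Voids

Fix $\delta\in(0,1/2)$. The *core* of a square is the concentric square whose side is $1-2\delta$ times as long. An *$N$-void* is a square of area $N/(\xi_T+\xi_R)$ that contains no receiver and has at least $N$ transmitters in its core.

A square of this area is an $N$-void if it contains exactly $N$ nodes, all of them transmitters in the core. It is therefore an $N$-void with probability at least

$$\frac{e^{-N}N^N}{N!}(1-2\delta)^{2N}e^{-hN}\ge\frac{(1-2\delta)^{2N}e^{-hN}}{e\sqrt N}.\tag{4}$$

If $x,x'$ lie in the core of a void and $P_{x'}\ge P_x$, then every receiver $z$ satisfies

$$S_{x',z}/S_{x,z}\ge b_\delta:=(1+\sqrt2/\delta)^{-\alpha}.\tag{5}$$

### B. Power Control for Separated Clusters

Tile the network with equal square *cells*, indexed by $\Lambda=\{1,\dots,n\}^2$ or $\Lambda=\mathbb Z^2$. The distance $|u-v|$ between cells is the maximum-norm distance between their indices. Distances $d(\cdot,\cdot)$ and diameters of sets of cells refer to this metric.

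Let $N(u)$ be the number of transmitters in cell $u$, and fix integers $M,N_0\ge1$. Cell $u$ is *good* if its core contains a receiver and $N(u)\le M$. Otherwise it is *bad*. Its *weight* is

$$w(u)=1+\lfloor N(u)/N_0\rfloor,$$

and the weight of a set of cells is the sum of their weights. For $a,\kappa>0$, define the radii

$$R_i(w)=\exp(ia\sqrt w+\kappa w),\qquad i=8,9,10.$$

Consider a family of disjoint finite sets of cells, called *clusters*. Let $w_C$ be the weight of cluster $C$ and $o_C$ its lexicographically first cell. The family is *admissible* if:

- **(A1)** $d(C,C')>R_{10}(\min(w_C,w_{C'}))$ for distinct clusters $C,C'$;
- **(A2)** $\operatorname{diam}C\le w_CR_{10}(w_C/2)$ for every $C$;
- **(A3)** for every $C$, at least $R_8(w_C)^2/2$ cells within distance $R_8(w_C)$ of $o_C$ are good or belong to a cluster.

For $\Lambda=\mathbb Z^2$, we also require that the family be a function of the topology that commutes with lattice translations, and that $\mathbb E[R_8(W_0)^\alpha]<\infty$. Here $W_0$ is the weight of the cluster containing cell $0$, or zero if there is none. A good cell outside all clusters is called *ordinary*.

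**Lemma 1.** *Let $0<\varepsilon\le1/12$. There are constants $a>0$ and $0<c_0\le\varepsilon/(1+\theta)$, depending only on $\alpha,\theta,\delta,\varepsilon$, with the following property. Suppose that a family of clusters is admissible and that $q>0$ satisfies*

$$qM\le c_0,\qquad (1+4\varepsilon)qN_0\ln(1+\theta)\le2\kappa.\tag{6}$$

*Let the transmitters in clusters and ordinary cells be active independently with probability $q$, and let all others be silent. Then powers can be assigned so that each of these transmitters, when active, is captured by some receiver with probability at least $1-6\varepsilon$. For $\Lambda=\mathbb Z^2$, this holds for almost every topology, and the total power assigned in a cell has finite mean.*

*Proof:* See Appendix A. ∎

In the queueing network, the active transmitters form a subset of those whose coins tell them to transmit. Lemma 1 thus supplies each queue with i.i.d. service opportunities of probability at least $(1-6\varepsilon)q$, whatever the states of the other queues.

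### C. Formation of Clusters

The *log-length* $\ell(U)$ of a finite set of cells is the minimum of $\sum_{\{u,v\}}\ln|u-v|$ over all spanning trees of $U$, the sum being over the edges. Cells at distance one are called adjacent, so connected sets have log-length zero.

Given finitely many disjoint finite connected sets, the *merging procedure* repeatedly replaces two sets that violate (A1) by their union, until (A1) holds. Choices are made in lexicographic order.

**Lemma 2.** *Every set $C$ that appears in the merging procedure satisfies (A2) and*

$$\ell(C)\le20aw_C+\tfrac{\kappa}{2}w_C\log_2w_C.\tag{7}$$

*Moreover, for each $\varepsilon>0$ there is a constant $Z_\varepsilon$ such that at most $Z_\varepsilon^k e^{(2+\varepsilon)B}$ sets of $k$ cells contain a given cell and have log-length at most $B$.*

*Proof:* See Appendix B. ∎

## IV. Maximum Input Rates with Static Control

### A. Dedicated Receivers

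We begin with the reception model of [2].

**Theorem 1.** *There are $c_1,c_2>0$, depending only on $\alpha,\theta,\xi_T,\xi_R$, such that w.h.p.*

$$\frac{c_1}{\ln L}\le\lambda_D^*(L)\le\frac{c_2}{\ln L}.$$

*Almost surely, $\lambda_D^*(\infty)=0$. The lower bound is achieved with identical transmission probabilities and identical powers. The upper bounds hold even if the active transmitters, their powers and their designated receivers are chosen centrally in each slot, without knowledge of that slot's fading.*

*Proof:* See Appendix C. ∎

Individual transmission probabilities, as advocated in [2], can help on a given topology. In a large Poisson uplink with dedicated receivers, however, they gain at most a constant factor over a common probability tuned to $L$.

### B. Receiver Diversity

With receiver diversity, the decay is much slower, and its leading constant can be found exactly.

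**Theorem 2.** *As $L\to\infty$,*

$$\lambda_1^*(L)\,\log_2\ln L\ \longrightarrow\ \frac{2\ln(1+\xi_R/\xi_T)}{\ln(1+\theta)}\quad\text{in probability}.\tag{8}$$

*The limit is the same if the transmission probabilities are required to be identical. Almost surely, $\lambda_1^*(\infty)=0$.*

*Proof:* See Appendix D. ∎

The limit depends on neither the noise nor the path-loss exponent. The following informal account explains its form.

A void with $N$ transmitters has probability about $e^{-hN}$ and needs about $(1+\theta)^{\lambda N}$ receivers. For small $\lambda$, single voids are therefore harmless. Two voids within each other's range, however, behave like one void with $2N$ transmitters, since the weaker must compete with both.

The second void has about $(1+\theta)^{\lambda N}$ possible positions. Pairing thus lowers the probability exponent per transmitter by $\lambda\ln(1+\theta)/2$, and each further pairing lowers it by the same amount. The exponent is exhausted after $2h/(\lambda\ln(1+\theta))$ pairings, while a square of side $L$ has room for about $\log_2\ln L$ of them. Equating the two numbers gives (8).

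## V. Two-Phase Transmission Control for Achieving Stability

The obstruction above involves an unbounded number of scales, so one might expect that removing it requires an unbounded number of orthogonal resources. Two are enough.

**Theorem 3.** *Assume receiver diversity. There is $c_3>0$, depending only on $\alpha$ and $\theta$, such that the following holds almost surely for $L=\infty$, and w.h.p. for finite $L$. There is a two-phase control with identical transmission probabilities under which, for every*

$$\lambda\le c_3\min(1,\xi_R/\xi_T),$$

*we have $\mathbb EQ_x(t)\le1$ for all transmitters $x$ and all $t$. For $L=\infty$, the mean assigned power per unit area is finite.*

*Conversely, w.h.p. no policy stabilizes a rate above $\min(1,2(1+1/\theta)\xi_R/\xi_T)$. Hence $\lambda_2^*(L)=\Theta(\min(1,\xi_R/\xi_T))$ w.h.p.*

*Proof:* See Appendix E. ∎

The construction joins crowded regions in order of increasing distance. Whenever two regions meet, it tries to split off a part of the lighter one that can be served at that distance. These parts are chosen so that each conflicts with at most one later part. The conflict graph is then a forest, and a two-coloring gives the even and odd slots.

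*Remark 1:* Unbounded peak power is necessary for $L=\infty$. If $P_x\le P_{\max}$, then by (3) the throughput of $x$ is at most $\sum_z\exp(-\theta\sigma^2\|x-z\|^\alpha/P_{\max})$. For every $\lambda>0$, this sum is below $\lambda$ with positive probability for a typical transmitter. By ergodicity, some queues are then unstable.

## VI. Conclusion

We have characterized the input rates at which all the queues of a large Poisson Aloha uplink can be stabilized. With dedicated receivers, the maximum rate decays as $1/\ln L$ however the transmission probabilities are chosen. Receiver diversity and static power control slow the decay to an explicit constant times $1/\ln\ln L$. A fixed assignment to even and odd slots removes it.

The results rely on power-law path loss, independent Rayleigh fading and knowledge of the topology. The constants in the constructions are far from practical values. The exact value of $\lambda_2^*(\infty)$ and a distributed computation of the control remain open.

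## Appendix A: Proof of Lemma 1

Rescale lengths, and multiply all powers by a common constant, so that cells have side one and $\sigma^2=1$. Put $\varphi(u,v)=(1+|u-v|)^{-\alpha}$. We use three elementary facts.

First, there is $c_\alpha\ge1$ such that

$$\sum_v\varphi(u,v)\le c_\alpha,\qquad\sum_{v\in X}\varphi(u,v)\le c_\alpha R^{-\alpha},\tag{9}$$

whenever $R\ge1$ and the cells of $X$ are more than $R$ from $u$ and from each other. Indeed, at most $25\cdot4^i$ cells of $X$ lie within distance $2^{i+1}R$ of $u$, and $\alpha>2$.

Second, the triangle inequality gives

$$\varphi(y,o)\varphi(o,v)\le2^\alpha\varphi(y,v)\big(\varphi(y,o)+\varphi(o,v)\big).\tag{10}$$

Third, the path gain from any point of cell $v$ to the core of a cell $u\ne v$ is at most $c_\delta\varphi(u,v)$, where $c_\delta=(2/\delta)^\alpha$.

Set

$$\tau=\min\Big\{4^{-\alpha-1},\frac{\varepsilon^2\ln(1+\theta)}{6\cdot24^\alpha c_\delta\theta}\Big\},\qquad g_0=\frac{\tau}{2c_\alpha},\qquad c_0=\frac{\varepsilon}{1+2^{\alpha/2}\theta c_\delta/g_0}.$$

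Below, $a\ge3$ is taken large in terms of $\alpha,\theta,\delta,\varepsilon$ only. Since $10/\sqrt2<7.1$, (A2) implies

$$\operatorname{diam}C\le w_Ce^{-0.9a\sqrt{w_C}}R_8(w_C)\le e^{-a/2}R_8(w_C).\tag{11}$$

### 1) Definition of the Powers

A *unit* is a cluster or an ordinary cell. For a cluster $i$, let $g_i=R_8(w_i)^\alpha/\tau$ and $\nu_i(v)=w(v)/w_i$ for $v\in i$. For an ordinary unit $i=\{u\}$, set $w_i=0$, $o_i=u$, $g_i=g_0$ and $\nu_i(u)=1$. Write $\varphi(y,i)=\sum_{v\in i}\nu_i(v)\varphi(y,v)$.

Suppose that $\mathcal U$ is a set of units, and that $|y-o_i|>R_9(w_i)$ for every cluster $i\in\mathcal U$. Applying (9) and (A1) to the clusters of each weight gives, for large $a$,

$$\sum_{i\in\mathcal U}g_i\varphi(y,o_i)\le\frac\tau2+\frac{c_\alpha}{\tau}\sum_{w\ge1}e^{-\alpha a\sqrt w}\le\tau.\tag{12}$$

In particular, by (A1), every cell $v$ of a unit $j$ satisfies

$$\sum_{i\ne j:\,w_i\le w_j}g_i\varphi(o_i,v)\le\tau.\tag{13}$$

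Let $(T_i)$ be the minimal nonnegative solution of

$$T_i=g_i\Big(1+\sum_{j\ne i:\,w_j\ge w_i}\varphi(o_i,j)T_j\Big).\tag{14}$$

To see that it is finite, put $\tilde T(u)=\nu_i(u)T_i$ and $\tilde g(u)=\nu_i(u)g_i$ for $u\in i$, and set both to zero outside the units. Then (14) becomes $\tilde T=\tilde g+K\tilde T$, so $\tilde T=\sum_{m\ge0}K^m\tilde g$. By (13), the nonnegative kernel $K$ satisfies $\sum_uK(u,v)\le\tau$. This proves finiteness for finite $\Lambda$.

For $\Lambda=\mathbb Z^2$, let $f\ge0$ be any field that commutes with translations of the topology. Stationarity gives the mass-transport identity

$$\mathbb E(Kf)(0)=\mathbb E\Big[f(0)\sum_uK(u,0)\Big]\le\tau\,\mathbb Ef(0).$$

Hence $\mathbb E\tilde T(0)\le\mathbb E\tilde g(0)/(1-\tau)<\infty$. By (9), all the sums $\sum_j\varphi(y,j)T_j$ are also finite almost surely.

Give power $T_i/(qM)$ to each transmitter of an ordinary unit $i$, and power $T_i/(qN_0w_i)$ to each transmitter of a cluster $i$. The powers in cell $v$ sum to at most $\tilde T(v)/q$. This proves the claim about mean power. It also shows that the expected power of the active transmitters in $v$ is at most $\tilde T(v)$.

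### 2) Transmitters in Ordinary Cells

Let $x$ be active in an ordinary unit $i=\{u\}$, and use a receiver in the core of $u$. Another transmitter of $u$ is active with probability at most $qM$.

The noise plus the expected interference from other cells is at most

$$c_\delta\Big(1+\sum_{j\ne i}\varphi(u,j)T_j\Big)\le c_\delta T_i/g_0.$$

The mean signal is at least $2^{-\alpha/2}T_i/(qM)$. By (3), the failure probability is at most

$$qM+2^{\alpha/2}\theta c_\delta qM/g_0\le\varepsilon.\tag{15}$$

### 3) Receivers Available to a Cluster

Fix a cluster $C$, and write $w=w_C$, $o=o_C$, $r=R_8(w)$ and $\mu=qN_0w$. From the cells counted in (A3), remove those within distance $e^{-a/4}r$ of $o$. Also remove those within distance $R_9(w_{C'})$ of $o_{C'}$ for some cluster $C'$ with $w_{C'}<w$. Let $Y$ be the remaining set.

If a cluster $C'$ of weight $w'<w$ removes a cell, then

$$R_{10}(w')<|o_{C'}-o|\le r+R_9(w').$$

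Since $R_{10}\ge2R_9$, this forces $R_{10}(w')<|o_{C'}-o|\le2r$. By (A1), there are at most $(6r/R_{10}(w'))^2$ such clusters of weight $w'$. Each removes at most $9R_9(w')^2$ cells. For large $a$, therefore,

$$|Y|\ge r^2\Big(\frac12-9e^{-a/2}-324\sum_{w'\ge1}e^{-2a\sqrt{w'}}\Big)\ge\frac{r^2}{4}.$$

By (11), $Y$ avoids $C$ and all lighter clusters. By (A1), it avoids the other clusters as well. Thus each $y\in Y$ is good and has a receiver $z_y$ in its core.

### 4) Interference at These Receivers

For $y\in Y$, put

$$V=\varphi(y,o)T_C,\qquad I_<=\sum_{i:\,w_i<w}\varphi(y,i)T_i,\qquad I_>=\sum_{j\ne C:\,w_j\ge w}\varphi(y,j)T_j.$$

By (11), $\varphi(y,i)\le2^\alpha\varphi(y,o_i)$ for $i=C$ and for every unit with $w_i<w$.

A cell $v$ contributing to $I_>$ has $|v-o|>2r$, so $\varphi(y,v)\le2^\alpha\varphi(o,v)$. Using (14) and $\varphi(y,o)\ge(2r)^{-\alpha}$, we obtain

$$1+I_>\le2^\alpha\tau r^{-\alpha}T_C\le4^\alpha\tau V.\tag{16}$$

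For $I_<$, substitute (14) and then apply (10), (12) and (13):

$$\begin{aligned}
I_<&\le2^\alpha\tau+2^\alpha\sum_jT_j\sum_{v\in j}\nu_j(v)\sum_{\substack{i\ne j\\ w_i<w,\ w_i\le w_j}}g_i\varphi(y,o_i)\varphi(o_i,v)\\
&\le2^\alpha\tau+2\cdot4^\alpha\tau\,(I_<+I_>+2^\alpha V).
\end{aligned}$$

As $I_<$ is finite and $2\cdot4^\alpha\tau\le1/2$, it follows that $I_<\le1+I_>+4\cdot8^\alpha\tau V$. Together with (16), this gives

$$1+I_<+I_>\le6\cdot8^\alpha\tau V.\tag{17}$$

### 5) Transmitters in Clusters

Let $x\in C$ be active. By (11), $\|x-z_y\|\le3(1+|y-o|)$, so $S_{x,z_y}\ge3^{-\alpha}V/\mu$.

Call $y$ *clear* if no transmitter in cell $y$ is active and

$$\frac{\theta}{S_{x,z_y}}\Big(1+\sum_{x'\text{ active, outside }C\text{ and }y}S_{x',z_y}\Big)\le\varepsilon\mu\ln(1+\theta).$$

By (17) and the choice of $\tau$, the left side has mean at most $\varepsilon^2\mu\ln(1+\theta)$. Markov's inequality shows that $y$ fails to be clear with probability at most $qM+\varepsilon\le2\varepsilon$. A second application shows that at least half of $Y$ is clear with probability at least $1-4\varepsilon$.

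The number of other active transmitters in $C$ has mean and variance at most $\mu$. By Chebyshev's inequality, it is at most $(1+\varepsilon)\mu+\varepsilon^{-2}$ with probability at least $1-\varepsilon$.

These transmitters have the same power as $x$. Also, $\operatorname{diam}C\le e^{-a/2}r$, $|y-o|>e^{-a/4}r$ and $r\ge e^{8a}$. For large $a$, each of them therefore has $S_{x',z_y}\le(1+\varepsilon)S_{x,z_y}$.

Condition on an active set for which both events hold. By (3), (6) and $1+(1+\varepsilon)\theta\le(1+\theta)^{1+\varepsilon}$, each clear receiver captures $x$ with probability at least

$$(1+\theta)^{-\varepsilon\mu-(1+\varepsilon)((1+\varepsilon)\mu+\varepsilon^{-2})}\ge e^{-2\kappa w}(1+\theta)^{-2/\varepsilon^2}.$$

There are at least $r^2/8\ge e^{16a+2\kappa w}/8$ clear receivers, and they succeed independently. They all fail with probability at most $\exp(-e^{16a}(1+\theta)^{-2/\varepsilon^2}/8)$, which is below $\varepsilon$ for large $a$. The total failure probability is at most $6\varepsilon$. ∎

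## Appendix B: Proof of Lemma 2

Each initial set has a spanning tree with edges of length one. When sets of weights $w_1\le w_2$ merge, join their trees by an edge of length at most $R_{10}(w_1)$. The resulting tree of $C$ has fewer than $w_C$ edges, each of length at most $R_{10}(w_C/2)$. This proves (A2).

Let $f(w)=20a(w-\sqrt w)+\frac\kappa2w\log_2w$, which is nonnegative for $w\ge1$. For $w=w_1+w_2$ with $w_1\le w_2$,

$$\sqrt{w_1}+\sqrt{w_2}-\sqrt w\ge(2-\sqrt2)\sqrt{w_1},$$

$$w\log_2w-w_1\log_2w_1-w_2\log_2w_2\ge2w_1.$$

The second inequality holds because the binary entropy of $p\le1/2$ is at least $2p$. Hence $f(w)\ge f(w_1)+f(w_2)+\ln R_{10}(w_1)$. Induction gives $\ell(C)\le f(w_C)$, and thus (7).

For the counting bound, describe a set by a plane tree rooted at the given cell and by the nonzero displacements $e_1,\dots,e_{k-1}$ along its edges. There are at most $4^k$ such trees. The number of displacement sequences with $\prod_i|e_i|\le e^B$ is at most

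$$e^{(2+\varepsilon)B}\Big(\sum_{v\in\mathbb Z^2\setminus\{0\}}|v|^{-2-\varepsilon}\Big)^{k-1}.$$

We may therefore take $Z_\varepsilon=32\sum_{j\ge1}j^{-1-\varepsilon}$. ∎

## Appendix C: Proof of Theorem 1

Take $\delta=1/4$. By (4), a square of the appropriate area is an $N$-void with probability at least $e^{-cN}$, where $c=h+\ln4+1$. For $N=\lfloor(\ln L)/c\rfloor$, the network contains order $L^2/\ln L$ disjoint such squares. Hence it contains an $N$-void w.h.p. The infinite network almost surely contains an $N$-void for every $N$.

In any slot, rank the active transmitters in the core of a void by decreasing power. By (3) and (5), the $i$th is captured by its designated receiver with probability at most $(1+\theta b_\delta)^{-(i-1)}$. Summing over $i$ and using (2) gives

$$N\lambda\le1+\frac1{\theta b_\delta}.$$

This proves both upper bounds.

For the lower bound, use cells of area between $12\xi_R^{-1}\ln L$ and twice that value. Let $M$ be a sufficiently large multiple of $\ln L$. Poisson tail bounds and a union bound show that all cells are good w.h.p.

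Use no clusters, $\varepsilon=1/12$, $q=c_0/M$ and $T_i=2g_0$ for all $i$. Then $T_i$ is at least the right side of (14), which is all that the derivation of (15) needs. The powers are identical, and each transmitter uses a fixed receiver in its own cell. Every $\lambda<(1-\varepsilon)q$ is therefore stabilized. ∎

## Appendix D: Proof of Theorem 2

Fix $0<\varepsilon\le1/20$, and put

$$\lambda^\circ=\frac{2h}{\ln(1+\theta)\log_2\ln L}.$$

We show that $(1-14\varepsilon)\lambda^\circ\le\lambda_1^*(L)\le(1+8\varepsilon)\lambda^\circ$ w.h.p., and then treat $L=\infty$.

### 1) Achievability

Since $\xi_T(e^h-1)=\xi_R$, we can choose $\delta$ so that

$$\chi:=\xi_R(1-2\delta)^2-\xi_T(e^{(1-\varepsilon)h}-1)>0.$$

Take $a,c_0$ from Lemma 1. Choose $N_0$ with $\varepsilon hN_0\ge60a$, and let $\gamma=(1-\varepsilon)hN_0$. For cells of area between $A_0$ and $2A_0$,

$$\mathbb E[e^{\gamma w(u)};u\text{ bad}]\le e^\gamma\Big(e^{-\chi A_0}+\mathbb E[e^{hN(u)};N(u)>M]\Big)\le\frac1{2Z_\varepsilon},\tag{18}$$

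provided that first $A_0$ and then $M$ are chosen large. None of these constants depends on $L$. Set

$$q=(1-8\varepsilon)\lambda^\circ,\qquad\kappa=\frac{(1-4\varepsilon)hN_0}{\log_2\ln L},\qquad W=\frac{3\ln L}{\varepsilon hN_0}.$$

Then (6) holds for large $L$.

Run the merging procedure from the individual bad cells. For $w\le2W$, let $B(w)$ be the right side of (7) with $w_C=w$. Since $\log_2(2W)\sim\log_2\ln L$, for large $L$ we have

$$(2+\varepsilon)B(w)\le\varepsilon hN_0w+(1-3\varepsilon)hN_0w=(\gamma-\varepsilon hN_0)w.$$

By (18), a fixed set of $k$ cells is entirely bad and has weight $w$ with probability at most $e^{-\gamma w}(2Z_\varepsilon)^{-k}$. By Lemma 2, the probability that a given cell ever belongs to a set of weight $w\le2W$ during the procedure is at most

$$\sum_{k\ge1}2^{-k}e^{(2+\varepsilon)B(w)-\gamma w}\le e^{-\varepsilon hN_0w}.$$

If a final cluster has weight above $W$, then either a single bad cell has weight above $W$, or some merger creates a set with weight in $(W,2W]$. There are $O(L^2)$ cells, so these events have total probability $O(L^2e^{-\varepsilon hN_0W})=O(1/L)$.

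Outside these events, $R_8(w_C)\le R_8(W)=L^{o(1)}<n$ for every cluster. Every cell is good or belongs to a cluster, so (A3) holds. Conditions (A1) and (A2) hold by construction and Lemma 2. Lemma 1 now stabilizes every $\lambda<(1-6\varepsilon)q$, using the common transmission probability $q$.

### 2) Hierarchies of Voids

For the converse, put

$$\lambda=(1+8\varepsilon)\lambda^\circ,\qquad N=\lceil(\ln\ln L)^3\rceil,\qquad m=\lambda N\ln(1+\theta).$$

Thus $m$ is of order $(\ln\ln L)^2$. Choose a new, small $\delta$ so that (4) is at least $e^{-(1+\varepsilon)hN}$ for large $L$.

Let $s_0$ be the side of an $N$-void. For $j\ge0$, let $s_{j+1}$ be the largest number of the form $2^is_0$, with $i$ an integer, that satisfies

$$s_{j+1}^2\le\exp\big((1-3\varepsilon)2^jm\big).\tag{19}$$

Consider nested grids of sides $s_j$ anchored at the origin. A *$0$-trap* is a square of the finest grid that is an $N$-void. A *$(j+1)$-trap* is a grid square of side $s_{j+1}$ that contains at least two $j$-traps. Let $J$ be the largest index with $s_J\le L$.

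**Lemma 3.** *The square $[0,s_J]^2$ is a $J$-trap w.h.p.*

*Proof:* Let $p_j$ be the probability that a grid square of side $s_j$ is a $j$-trap, and let $n_j=s_{j+1}^2/s_j^2$. For large $L$ and all $j\ge0$,

$$\ln n_j\ge(1-3\varepsilon)2^{j-1}m-\ln4.$$

Requiring a $j$-trap in each half of the larger square gives

$$p_{j+1}\ge(1-e^{-n_jp_j/2})^2\ge\tfrac1{16}\min(1,n_jp_j)^2.\tag{20}$$

Put $E_j=-2^{-j}\ln p_j\ge0$, so that $E_0\le(1+\varepsilon)hN$. As long as $n_jp_j<1$, (20) gives

$$E_{j+1}\le E_j-(1-3\varepsilon)m/2+\ln16\le E_j-(1-4\varepsilon)m/2.$$

Hence $n_{j_0}p_{j_0}\ge1$ for some

$$j_0\le\frac{2(1+\varepsilon)hN}{(1-4\varepsilon)m}\le\frac{1+\varepsilon}{1+2\varepsilon}\log_2\ln L.$$

Since $n_j\ge16$, (20) then gives $p_j\ge1/16$ for all $j>j_0$.

On the other hand, $s_{J+1}>L$ and (19) imply $J\ge\log_2\ln L-\log_2m\ge j_0+2$ for large $L$. Thus $p_{J-1}\ge1/16$ while $n_{J-1}\to\infty$. The first inequality of (20) gives $p_J\to1$. ∎

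### 3) Converse for Finite Networks

By the Poisson tail bound, w.h.p. every unit grid square within distance $L^3$ of the origin contains at most $\ln L$ receivers. Assume this event and the event of Lemma 3.

Inside the $J$-trap, recursively select two subtraps at each level, and select $N$ core transmitters in each resulting void. Suppose that a static control stabilizes some rate $\lambda'\ge\lambda$. Let $x$ be a selected transmitter of least power.

Couple each queue with an isolated queue that has the same arrivals and coins, but whose transmissions always succeed. The isolated queue is never longer than the real one. It is therefore stable, and whenever it transmits, so does the real one. Its probability of transmitting is nondecreasing in $t$, and tends to $\lambda'$ by (2). The isolated queues are independent.

For all large $t$, a Chernoff bound now shows that the following holds simultaneously for $0\le j\le J$:

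> **(B)** In the $j$-trap containing $x$, at least $(1-\varepsilon)\lambda2^jN$ selected transmitters other than $x$ are active in slot $t$.

The exceptional probability is at most $\sum_{j\ge0}\exp(-\varepsilon^2\lambda2^jN/20)=o(\lambda)$.

Choose a constant $\Gamma\ge2$ with $(1+\sqrt2/\Gamma)^{-\alpha}\ge1-\varepsilon$. By the definition of the sides,

$$s_J^2/2<s_{J+1}<4s_J^2\le4L^2.\tag{21}$$

Hence, for $1\le R\le\Gamma s_{J+1}$, there are at most $16R^2\ln L$ receivers within distance $R$ of $x$.

Condition on an active set that satisfies (B). By (5), each receiver within distance $\Gamma s_0$ captures $x$ with probability at most $(1+\theta b_\delta)^{-(1-\varepsilon)\lambda N}$.

If $\Gamma s_j<\|z-x\|\le\Gamma s_{j+1}$, then every selected $x'$ in the $j$-trap of $x$ has $S_{x',z}\ge(1-\varepsilon)S_{x,z}$. Since $1+(1-\varepsilon)\theta\ge(1+\theta)^{1-\varepsilon}$, such a receiver captures $x$ with probability at most $\exp(-(1-2\varepsilon)2^jm)$.

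By (19), for all large $t$ the probability that $x$ is captured within distance $\Gamma s_{J+1}$ is at most

$$o(\lambda)+16\Gamma^2\ln L\Big(s_0^2(1+\theta b_\delta)^{-(1-\varepsilon)\lambda N}+\sum_{j\ge0}e^{-\varepsilon2^jm}\Big)=o(\lambda).\tag{22}$$

This bound is uniform in the control and in $\lambda'$. In $[0,L]^2$, all receivers lie within that distance, so (22) contradicts (2). Hence $\lambda_1^*(L)\le(1+8\varepsilon)\lambda^\circ$ w.h.p., which completes the proof of (8).

### 4) Converse for the Infinite Network

Now regard $L$ as an auxiliary parameter. Along a sufficiently sparse sequence $L\to\infty$, the two events assumed above hold eventually almost surely. Also, almost surely $\sum_ze^{-c\|z\|}<\infty$ for every $c>0$, where the sum is over the receivers. Fix such a topology, and suppose that a static control stabilizes some $\lambda'>0$.

For large $L$ we have $\lambda\le\lambda'$. Let $x$ be the weakest selected transmitter, and put $R=\Gamma s_{J+1}$. By (21), $R\ge s_J^2$. Equations (2), (3) and (22) give

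$$\sum_{z:\,\|z-x\|>R}\exp(-\theta\sigma^2\|z-x\|^\alpha/P_x)\ge\lambda'/2.$$

If $P_x\le R^{\alpha-1}$, then, since $\|x\|\le R/2$, this sum is at most $\sum_{\|z\|\ge R/2}e^{-\theta\sigma^2\|z\|/2}$, which tends to zero. For large $L$, every selected transmitter therefore has power above $s_J^{2\alpha-2}$.

Fix any transmitter $x_0$ and any receiver $z_0$. For large $L$, each selected transmitter has mean received power at least $2^{-\alpha}s_J^{\alpha-2}$ at $z_0$, and this tends to infinity. By (B), for all large $t$ one of them other than $x_0$ is active with probability $1-o(1)$. Letting $L\to\infty$ in (3) shows that

$$\lim_{t\to\infty}\Pr\{z_0\text{ captures }x_0\text{ in slot }t\}=0.$$

These probabilities are bounded by $\exp(-\theta\sigma^2\|x_0-z_0\|^\alpha/P_{x_0})$, which is summable over $z_0$. By dominated convergence, $\Pr\{D_{x_0}(t)=1\}\to0$. This contradicts (2). ∎

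## Appendix E: Proof of Theorem 3

Take $\varepsilon=1/12$, $\delta=1/4$ and $\kappa=1$, and let $a,c_0$ be given by Lemma 1. Put $\beta=10a+1$, so that

$$R_{10}(w)\le e^{\beta w}\qquad(w\ge1).\tag{23}$$

Let $\eta=\max(1,\xi_T/\xi_R)$. Use cells of area between $A_0/\xi_R$ and $2A_0/\xi_R$, and set

$$M=N_0=\lceil A_1\eta\rceil,\qquad q=c_0/M.$$

The constants $A_0,A_1\ge1$ will depend only on $\alpha$ and $\theta$. Since $c_0\le\varepsilon/(1+\theta)$, condition (6) holds.

### 1) Tight Sets and Atoms

Call a finite set $U$ of cells *dense* if at least $|U|/18$ of its cells are bad. Call it *tight* if it is dense and $\ell(U)\le4\beta w(U)$. Let $W(u)$ be the supremum of the weights of the tight sets containing $u$, or zero if there is none.

**Lemma 4.** *The constants $A_0,A_1$ can be chosen so that $\Pr\{W(u)\ge w\}\le2e^{-2\alpha w}$ for all $u$ and $w\ge1$.*

*Proof:* Let $\gamma=12\beta+2\alpha$. A cell is bad with probability $p\le e^{-A_0/4}+2A_0/A_1$. If $A_1$ is large compared with $\gamma A_0$, then

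$$\mathbb Ee^{2\gamma w(u)}\le e^{2\gamma}\exp(8\gamma A_0/A_1)\le2e^{2\gamma}.$$

A fixed set $U$ of $k$ cells is dense with probability at most $2^kp^{k/18}$. The Cauchy–Schwarz inequality gives

$$\Pr\{U\text{ dense},\ w(U)=w\}\le e^{-\gamma w}(2e^\gamma p^{1/36})^k.$$

By the counting bound of Lemma 2 with exponent $3$, at most $Z_1^ke^{12\beta w}$ sets of $k$ cells contain $u$ and have log-length at most $4\beta w$. Choose $A_0$ and then $A_1$ so that $2Z_1e^\gamma p^{1/36}\le1/2$. Then $u$ lies in a tight set of weight $w$ with probability at most $e^{-2\alpha w}$. Summing over the weights proves the lemma. ∎

From now on, assume that every $W(u)$ is finite, which holds almost surely.

A square block of cells in $\Lambda$, of any side length, is *poor* if more than half of its cells are bad. Every finite union of poor blocks is dense. To see this, greedily select disjoint blocks in order of decreasing side. Their threefold enlargements cover the union, and more than half of their own cells are bad.

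The *atoms* are the connected components of the union of all poor blocks. A finite connected union of poor blocks is tight. Hence atoms are finite and tight, and every finite union of atoms is dense. A bad cell is itself a poor block, so all cells outside the atoms are good.

### 2) Assignment of the Two Phases

**Lemma 5.** *The atoms can be partitioned into groups, each contained in a tight set, and the groups can be colored with two colors, so that distinct groups of the same color satisfy*

$$d(G,G')>\exp\big(\beta\min(w(G),w(G'))\big).\tag{24}$$

*For $\Lambda=\mathbb Z^2$, the construction commutes with lattice translations.*

*Proof:* We maintain disjoint finite unions of atoms, called *piles*. In each active pile, the atoms not yet assigned to a group are divided into an ordered list of *bundles* $B_1,\dots,B_k$. Their total weight is the *remainder* of the pile. Every list will satisfy

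$$B_1\text{ is one atom},\qquad w(B_i)\le\sum_{j<i}w(B_j)\quad(i\ge2).\tag{25}$$

Initially, each atom is an active pile with one bundle.

We run stages $\Delta=2,3,\dots$, and put $b=(\ln\Delta)/(2\beta)$ in stage $\Delta$. Throughout that stage, distinct active piles are at distance at least $\Delta$. The stage has two steps.

*Retirement.* Every active pile with remainder below $b$ becomes inactive. Its unassigned atoms form a group.

*Joining.* As long as two active piles are at distance $\Delta$, join them as follows. Let $\Pi'$ be the one with the smaller remainder, and $\Pi$ the other. Take the shortest initial segment of the list of $\Pi'$ that has weight at least $b$.

- If this segment has at least two bundles, remove it from the list and make it a group. By (25), its weight lies in $[b,2b)$.
- If it consists of $B_1$ alone, remove nothing and *mark* that atom.

Fuse whatever is left of the list of $\Pi'$ into one bundle. If this bundle is nonempty, append it to the list of $\Pi$. The result is the list of the new pile $\Pi\cup\Pi'$.

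The appended bundle weighs no more than the remainder of $\Pi$, so (25) is preserved. The new remainder is still at least $b$, so joining can continue.

*Every pile is tight.* Each joining adds an edge of log-length $2\beta b$ to a spanning tree of the pile. Charge this edge to the new group or to the marked atom, whose weight is at least $b$. Groups are disjoint. An atom is marked at most once, because it never heads a list afterwards. The total charge in a pile is therefore at most $4\beta$ times its weight. The pile is also dense, being a finite union of atoms.

*The process is well defined.* After retirement in stage $\Delta$, link the active piles that are at distance $\Delta$. If this graph had an infinite component, successive joinings in it would produce tight sets of unbounded weight containing a fixed cell. This is impossible. Each component is thus finite and can be processed separately, with all choices and ties settled lexicographically.

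The pile containing a cell $u$ never weighs more than $W(u)$, while $b\to\infty$. It therefore eventually retires, and every atom is assigned to a group.

*Two colors suffice.* Say that two groups *conflict* if they violate (24). A group $G$ formed in stage $\Delta$ has weight below $2b$, and hence

$$e^{\beta w(G)}<\Delta.$$

Groups formed in the same stage by different retirements, or in different components, are at distance at least $\Delta$ and do not conflict. Any other two groups are formed one after the other.

Suppose that $G$, formed from a pile $\Pi'$ in stage $\Delta$, conflicts with a later group $G'$. When $G$ is formed, all atoms of $G'$ are unassigned and lie in active piles. Since $d(G,G')<\Delta$, one of them lies in $\Pi'$.

This is impossible if $G$ arose by retirement. Otherwise, that atom lies in the bundle fused immediately after $G$ was removed. Bundles are never split, so only one group $G'$ can contain atoms of that bundle.

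Each group thus conflicts with at most one later group, and that group belongs to the same final pile. The conflict graph is a forest of finite trees, each rooted at its latest group. Coloring by the parity of the distance to the root gives (24). ∎

### 3) Admissibility of Each Phase

Within each group, run the merging procedure of Section III-C from its atoms. Give the resulting clusters the color of their group. We check that the clusters of each color form an admissible family.

Within a group, (A1) holds by construction. Between groups of the same color, it follows from (23) and (24). Lemma 2 gives (A2).

Every cluster $C$ satisfies $w_C\le W(u)$ for $u\in C$. For $\Lambda=\mathbb Z^2$, Lemma 4 therefore gives the required moment, because $R_8(w)^\alpha=e^{\alpha w+O(\sqrt w)}$. For finite $L$, Lemma 4 and a union bound give $W(u)\le0.6\ln L$ for all cells w.h.p. In that case $R_8(w_C)\le L^{0.6+o(1)}<n$.

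In both cases, $\Lambda$ contains a block of side $\lfloor R_8(w_C)\rfloor+1$ that includes $o_C$. This block has more than $R_8(w_C)^2\ge w_C\ge|C|$ cells. If it were poor, it would be contained in the atom of $o_C$, and hence in $C$, which is impossible. At least half of its cells are therefore good, and (A3) follows.

### 4) Queue Lengths

Apply Lemma 1 to each color separately. Transmitters in clusters of color $1$ use the odd slots and the powers obtained for color $1$. All other transmitters use the even slots and the powers obtained for color $0$. These powers are defined, since such transmitters lie in clusters of color $0$ or in good cells outside the atoms. The claim about mean power follows from Lemma 1.

Silencing transmitters only helps the others. In its own slots, each queue therefore has i.i.d. service opportunities of probability at least $q/2$. Sampled at the beginnings of those slots, it is stochastically dominated by the stationary version of

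$$X_{k+1}=X_k-B_k\mathbf 1\{X_k>0\}+A_k,$$

where $B_k\sim\mathrm{Bernoulli}(q/2)$ and $A_k\sim\mathrm{Binomial}(2,\lambda)$ are independent.

For $\lambda\le q/8$, this chain has bounded increments and negative drift away from zero, so its stationary law has an exponential tail. Equating second moments gives

$$\mathbb EX=\frac{4\lambda-6\lambda^2}{q-4\lambda}\le1.$$

The queue does not decrease during a silent slot, so the same bound holds at all times. Since $M\le2A_1\eta$, we may take $c_3=c_0/(16A_1)$.

### 5) Converse

By (1), each captured packet contributes at least a fraction $\theta/(1+\theta)$ of the total power at its receiver. A receiver thus captures at most $1+1/\theta$ packets per slot. The ratio of receivers to transmitters is at most $2\xi_R/\xi_T$ w.h.p. Summing (2) over the transmitters gives $\lambda\le2(1+1/\theta)\xi_R/\xi_T$. Also, $\lambda\le1$ because a transmitter sends at most one packet per slot. ∎

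## References

[1] N. Abramson, "The ALOHA system: Another alternative for computer communications," in *Proc. AFIPS Fall Joint Comput. Conf.*, 1970.

[2] Y. Yang and L. Dai, "Achieving stability for Aloha networks with multiple receivers," arXiv:2406.02186, 2024.

[3] K. Stamatiou and M. Haenggi, "Random-access Poisson networks: Stability and delay," *IEEE Commun. Lett.*, vol. 14, no. 11, 2010.

[4] Y. Zhong, M. Haenggi, T. Q. S. Quek, and W. Zhang, "On the stability of static Poisson networks under random access," *IEEE Trans. Commun.*, vol. 64, no. 7, 2016.

[5] H. H. Yang, T. Q. S. Quek, and H. V. Poor, "A unified framework for SINR analysis in Poisson networks with traffic dynamics," *IEEE Trans. Commun.*, vol. 69, no. 1, 2021.

[6] F. Baccelli, B. Błaszczyszyn, and C. Singh, "Analysis of a proportionally fair and locally adaptive spatial Aloha in Poisson networks," arXiv:1307.8410, 2013.

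[7] K. Feng, F. Baccelli, and C. Rosenberg, "Performance guarantees of cellular networks with hardcore regulation and scheduling," arXiv:2602.01802, 2026.

[8] K. Zagalo, J.-M. Gorce, and F. Baccelli, "Decoding delay guarantees of space regulated multiple access random wireless networks using successive interference cancellation," arXiv:2604.25868, 2026.

[9] U. C. Kozat and L. Tassiulas, "Throughput capacity of random ad hoc networks with infrastructure support," in *Proc. ACM MobiCom*, 2003.

[10] A. Zemlianov and G. de Veciana, "Capacity of ad hoc wireless networks with infrastructure support," *IEEE J. Sel. Areas Commun.*, vol. 23, no. 3, 2005.

[11] A. Agarwal and P. R. Kumar, "Capacity bounds for ad hoc and hybrid wireless networks," *ACM SIGCOMM Comput. Commun. Rev.*, vol. 34, no. 3, 2004.

[12] M. Zorzi, "Mobile radio slotted ALOHA with capture and diversity," *Wireless Netw.*, vol. 1, 1995.

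[13] A. Munari, M. Heindlmaier, G. Liva, and M. Berioli, "The throughput of slotted Aloha with diversity," arXiv:1401.3660, 2014.

[14] D. Bajović, D. Jakovetić, D. Vukobratović, and V. Crnojević, "Slotted Aloha for networked base stations," arXiv:1401.6799, 2014.

[15] S. V. Hanly, "Capacity and power control in spread spectrum macrodiversity radio networks," *IEEE Trans. Commun.*, vol. 44, no. 2, 1996.

[16] C. Bordenave, "Spatial capacity of multiple-access wireless networks," *IEEE Trans. Inf. Theory*, vol. 52, no. 11, 2006.

[17] T. Kesselheim, "A constant-factor approximation for wireless capacity maximization with power control in the SINR model," in *Proc. ACM-SIAM SODA*, 2011; arXiv:1007.1611.

[18] B. Durand, A. Romashchenko, and A. Shen, "Fixed-point tile sets and their applications," *J. Comput. Syst. Sci.*, vol. 78, no. 3, 2012.

[19] M. Aizenman and J. L. Lebowitz, "Metastability effects in bootstrap percolation," *J. Phys. A*, vol. 21, 1988.

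[20] M. X. Goemans and D. P. Williamson, "A general approximation technique for constrained forest problems," *SIAM J. Comput.*, vol. 24, no. 2, 1995.
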